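# Repairing LLM Detection as an Intervention: When Detectors Can Be Kept from Backfiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions deploy LLM detectors to change behavior, but a detector can backfire. Jagadeesan, Hashimoto, and Kleinberg (2026) showed that when users post-process their content, detection may raise LLM usage or lower quality. In this work, we ask whether these failures can be designed away. We study randomized detectors for documents of $n$ units. The LLM is known and rewrites randomly chosen units, and post-processing costs are known, additive, and satisfy the triangle inequality.

If the LLM does not amplify differences between documents, we show that *every* detector can be repaired. The repaired detector is never gamed and makes no user worse off. Over any bounded number of rewriting passes, its reward for LLM use vanishes as $n$ grows, and so does its loss relative to the best monotone version of the original penalty. The threshold is sharp: for every amplification factor above one, repair fails for some LLM.

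When units are independent and the LLM has full support, we construct a single detector that never increases any user's LLM usage. For strongly concave quality, it asymptotically minimizes every user's usage among all detectors. It also never lowers quality for users who find writing at least as costly as editing.

## 1 Introduction

Schools, conferences, and funders use LLM detectors as interventions: they want less LLM use, better work, or both. Jagadeesan, Hashimoto, and Kleinberg (2026), henceforth JHK, showed that a detector can deliver the opposite. Their users choose how much work to delegate to an LLM and how to post-process the result. A threshold on a single attribute can then push some users to delegate more, and others to produce worse content.

These results leave open whether the fault lies with the particular detector or with detection itself. An institution would like to keep the deterrence that its detector provides while removing the perverse incentives. It would also like to know how much deterrence any detector can provide.

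The difficulty is that the institution sees only the final document. A document that is one user's unaided draft may be another user's partly rewritten draft, and a third user can reach it by editing. A single penalty function has to give all of them the right incentives.

In this work, we study this design problem over all detectors. In our model (Section 2), a document consists of $n$ units, such as words or sentences. A known LLM rewrites randomly chosen units, and users can edit at a known additive cost that satisfies the triangle inequality. The key parameter is the LLM's *amplification factor* $\theta$, which bounds how far apart its suggestions for two documents can be, relative to the distance between the documents.

- **Every detector can be repaired when $\theta\le 1$.** We give an explicit transformation that needs no knowledge of users' drafts or preferences (Theorem 1). It removes post-processing, makes no user worse off, and limits the reward for a pass of LLM rewriting to any chosen $\varepsilon>0$. Each user then faces nearly the largest nondecreasing penalty schedule below their original one. For $\theta<1$, the loss is $\sqrt{2\ln(1+n/\varepsilon)/((1-\theta)n)}$, so $\varepsilon$ can be exponentially small.

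- **The threshold $\theta=1$ is sharp.** For every $\theta>1$, we construct an LLM and a detector that cannot be repaired (Theorem 2). Limiting the reward to $o(1/\log n)$ per pass eliminates essentially all deterrence for some user.

- **One detector is nearly optimal for all users.** Suppose that units are independent and the LLM has full support. Then the reward for LLM use can be removed *exactly* (Theorem 3). Moreover, one detector acts as a nearly linear tax on LLM usage, at the highest rate that any detector could impose on each user (Theorem 4). It never raises usage, and it never lowers quality for users who find writing at least as costly as editing (Corollary 2). For separable costs, its error is optimal up to a constant factor and a concentration term (Theorem 5).

Altogether, under these assumptions, increased LLM usage is an avoidable feature of detector design. We also identify limits that remain: maximal deterrence burdens honest writers who resemble the LLM, and users whose style is a mixture of several LLMs' styles cannot be deterred without backfire.

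### 1.1 Related Work

Our work builds on strategic classification, the limits of detection, and ironing.

**Strategic classification.** JHK introduced the joint choice of delegation and post-processing, building on Hardt et al. (2016). They give conditions on costs and quality under which a fixed threshold detector does or does not raise usage. We treat the detector as the design variable. Braverman and Garg (2020) showed that Lipschitz randomized classifiers remove gaming, and our Lemma 1 is their observation. That step leaves the incentive to use the LLM unchanged, so it does not remove backfire. Kleinberg and Raghavan (2020) study which effort profiles can be incentivized, and Perez-Richet and Skreta (2022) design tests under falsification. Penn and Patty (2026) characterize optimal rules when behavior generates a one-dimensional signal with known distributions.

**Limits of detection.** Sadasivan et al. (2025) and Li et al. (2026) study when LLM text can be detected reliably. Barni and Tondi (2016) show that transport distance determines whether two memoryless sources remain distinguishable under editing; see also Bhagoji et al. (2019). The same distance is the maximal tax rate in Theorem 4. Our contribution there is to approach this rate for all users at once, with exactly monotone incentives. Testing against one known distribution goes back to Hoeffding (1965). Our mixture model resembles that of Liang et al. (2024), and Mao et al. (2024) use LLM rewrites to improve detection accuracy.

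**Ironing and curvature.** Restoring monotonicity is a classical step in mechanism design (Myerson, 1981). Gergatsouli et al. (2020) give black-box methods for coordinatewise monotonicity. We need monotonicity along a possibly recurrent Markov chain, together with a Lipschitz constraint. Our condition on $\theta$ is a Dobrushin-type condition (Dobrushin, 1970), and Lemma 2 is the standard link between curvature and concentration (Ollivier, 2009). Our construction borrows the idea of mixing exponential supermartingales (Robbins, 1970).

## 2 Model

As in JHK, users choose how much to use the LLM and then how to post-process. We model the document itself, which lets us consider arbitrary detectors.

### 2.1 Outputs, Post-processing, and Detectors

A document is a sequence $x\in\mathcal A^n$, where $\mathcal A$ is a finite set of units and $n\ge2$. We write $\hat x$ for its empirical distribution of units.

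**Post-processing.** Editing a unit $a$ into $a'$ has net cost $c(a,a')$, which includes both effort and any change in quality. We assume that $c(a,a)=0$, that $c(a,a')>0$ for $a\ne a'$, and that $c$ satisfies the triangle inequality. Positivity corresponds to assumption (A1) of JHK, and the triangle inequality says that edits can be chained. Costs need not be symmetric.

We normalize $\max c=1$ and let $c_{\min}$ be the smallest positive cost. Editing $x$ into $z$ costs
$$d(x,z)=\frac1n\sum_{i=1}^n c(x_i,z_i).$$
A function $f$ is *$\rho$-Lipschitz* if $f(x)-f(z)\le\rho\, d(x,z)$ for all $x,z$. It is *Lipschitz* if this holds with $\rho=1$.

**Detectors.** A detector is any function $P:\mathcal A^n\to[0,\infty)$ giving the expected penalty. It can be implemented by flagging $z$ with probability $P(z)/\beta$, for a penalty $\beta\ge\max P$. A user who holds $x$ and post-processes optimally bears the *effective penalty*
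$$T(x)=\min_z\,\{P(z)+d(x,z)\}.$$
Users break ties against editing. The detector is *gaming-proof* if $T=P$, in which case nobody post-processes.

### 2.2 User Workflow Decisions

**The rewriting model.** Given a document $x$ and a position $i$, the LLM proposes a unit from a distribution $L_i(x)$. This distribution may depend on the whole document, including $x_i$. One *call* picks a uniformly random position and replaces it with the LLM's proposal. A *pass* is $n$ calls. Let $Kf(x)$ be the expected value of $f$ after one call from $x$.

A user's type consists of an arbitrary draft $x$ and an arbitrary function $b(k)$, the expected quality minus production cost from making $k$ calls. The user chooses $k\in\{0,1,\dots\}$ to maximize $b(k)-t_x(k)$, where
$$t_x(k)=K^kT(x)$$
is the user's *tax schedule*. A detector can backfire when this schedule decreases. We call a detector *$\varepsilon$-backfire-free* if
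$$KT(x)\ge T(x)-\varepsilon/n\qquad\text{for every document }x.$$
A pass of rewriting then lowers no user's expected penalty by more than $\varepsilon$.

**Amplification.** Let $W(\mu,\nu)$ be the minimum of $\mathbb E\,c(A,A')$ over couplings of $A\sim\mu$ and $A'\sim\nu$. The LLM has *amplification at most $\theta$* if
$$\sum_{i=1}^n W(L_i(x),L_i(z))\le\theta\sum_{i=1}^n c(x_i,z_i)\qquad\text{for all }x,z.$$

**The mixture model.** For our sharpest results, units are independent. The LLM has a style $L$, which is a distribution on $\mathcal A$. A user's type consists of a style $H$, a continuous quality function $q:[0,1]\to\mathbb R$, and a production cost $\gamma\ge0$.

With usage $\alpha$, each unit is drawn independently from $M_\alpha=\alpha L+(1-\alpha)H$, and the expected quality before editing is $q(\alpha)$. Expected unit frequencies thus follow the interpolation in JHK. The user maximizes
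$$q(\alpha)-\gamma(1-\alpha)-t_H(\alpha),\qquad\text{where } t_H(\alpha)=\mathbb E_{x\sim M_\alpha^n}T(x).$$
We write $\alpha(P)$ for the smallest maximizer, and $\alpha(\emptyset)$ for the case of no detector.

### 2.3 Illustrative Examples

**Example 1 (Backfire).** Let $\mathcal A=\{0,1,2\}$, where units 1 and 2 contain a stylistic marker. Edits between 0 and 2 cost $1/4$, and all other edits cost 1. The detector charges 1 to any document containing a marker.

Let $H=(0.5,0.5,0)$ and $L=(0.2,0.1,0.7)$. The LLM produces more markers than the human, but its markers are easier to remove. Here $T(x)=\hat x(1)+\hat x(2)/4$, so $t_H(\alpha)=0.5-0.225\alpha$. The detector subsidizes LLM use at every document length, which is the phenomenon that JHK identified.

**Example 2 (Amplification).** An LLM that ignores the draft has $\theta=0$. One that keeps the current unit with probability $s$, and otherwise draws from $L$, has amplification at most $s$. In general, $\theta<1$ means that rewriting makes documents more alike, in the spirit of the homogenization observed by Padmakumar and He (2024). An LLM that spreads a local quirk through a document can have $\theta>1$.

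## 3 Repairing a Detector

A constant penalty never backfires, so a useful repair must also preserve deterrence. The natural benchmark is the *ironed schedule*
$$\underline t_x(k)=\inf_{k'\ge k}t_x(k').$$
This is the largest nondecreasing schedule below $t_x$. It equals $t_x$ for any user whose schedule was already nondecreasing. An institution that observed each user's draft and usage could impose $\underline t_x$ directly. We show that it can nearly do so from the final document alone.

### 3.1 Sufficient condition for repair

**Theorem 1.** *In the rewriting model, suppose that the LLM has amplification at most $\theta\le1$. Fix $\varepsilon\in(0,1]$ and any detector $P$, with effective penalty $T$. There is a detector $\tilde P$ such that:*

1. *$\tilde P$ is gaming-proof and $\varepsilon$-backfire-free.*
2. *$\tilde P\le T\le P$, so no user is worse off.*
3. *Its schedules satisfy $\tilde t_x(k)\ge\underline t_x(k)-\delta_k$ for every draft $x$ and every $k$, where*
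$$\delta_k=\sqrt{\frac{2\ln(1+n/\varepsilon)}{(1-\theta)n}}\ \text{ if }\theta<1,\qquad \delta_k=\frac{\varepsilon k}{2n}+\frac{\ln(1+2/\varepsilon^2)}{\varepsilon n}\ \text{ if }\theta=1.$$

For fixed $\theta<1$, any fixed loss allows $\varepsilon=e^{-\Omega(n)}$. For $\theta=1$, taking $\varepsilon=\sqrt{\ln n/n}$ gives a loss of $O(\sqrt{\ln n/n})$ over any bounded number of passes. We cannot take $\varepsilon=0$ in general: if the chain is irreducible, then $KT\ge T$ forces $T$ to be constant.

**Proof sketch of Theorem 1.** The repaired detector asks what would happen if the LLM kept rewriting the submission, and it charges a soft minimum of the resulting penalties:
$$-\frac1\lambda\ln\sum_{j\ge0}\exp\Big(-\lambda K^jT(x)-\frac{\lambda\varepsilon j}{n}+\frac{\lambda^2v_j}{2}\Big).$$
Further rewriting gains the user almost nothing, because the detector has already credited it. The term $v_j$ compensates for the randomness of $j$ calls, and $\lambda$ is a tuning parameter. Since the LLM does not amplify edits, each $K^jT$ is Lipschitz, and therefore so is the soft minimum. The proof is in Appendix B.1.

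The guarantee translates into behavior as follows.

**Corollary 1.** *In the setting of Theorem 1, suppose that $k$ is optimal for a user under $\tilde P$.*

1. *For every $k_0\le k$, we have $b(k)\ge b(k_0)-\varepsilon(k-k_0)/n$.*
2. *If $b$ is nondecreasing and $\delta>\delta_k$, then some $k'\ge k$ is within $\delta$ of optimal under $P$.*

The first part says that usage exceeds the no-detector level only if the user was nearly indifferent to begin with. The second says that, for users who would otherwise delegate everything, the repair deters essentially as well as the original detector.

The dependence on $\varepsilon$ and $n$ is tight up to a constant factor at $\theta=0$, in the following range.

**Proposition 1.** *Let $\mathcal A=\{0,1\}$ with unit costs, let the LLM propose uniform bits, and let $P(x)=\hat x(1)$. Suppose that $e^{-n}\le\varepsilon\le n^{-4}$. Every $\varepsilon$-backfire-free detector with effective penalty at most $P$ has schedules satisfying*
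$$\lim_{k\to\infty}\big(\underline t_x(k)-\tilde t_x(k)\big)\ge\frac14\sqrt{\frac{\ln(1/\varepsilon)}n}-\frac2n.$$

### 3.2 The threshold is sharp

Theorem 1 fails if we allow any fixed amplification above one. Call a draft *balanced* if half of its units are 0 and half are 1.

**Theorem 2.** *Fix $\theta>1$ and let $\eta=\min(\theta-1,1)$. For every even $n$, there is an LLM on $\mathcal A=\{0,1,2\}$ with unit costs and amplification at most $\theta$, such that:*

1. *The detector $P(x)=\hat x(1)$ is gaming-proof. For every balanced draft, its schedule is nondecreasing, and $t_x(k)-t_x(0)\ge0.3$ for all $k\ge2n/\eta$.*
2. *For every $\varepsilon$-backfire-free detector, some balanced draft satisfies*
$$\sup_k\big(\tilde t_x(k)-\tilde t_x(0)\big)\le\frac3n+\frac{8\varepsilon(1+\ln n)}{\eta}.$$

If $\varepsilon=o(1/\log n)$, then any repair of $P$ that makes no user worse off therefore loses at least $0.3-o(1)$ within a bounded number of passes.

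**Proof sketch of Theorem 2.** The LLM imitates its context according to a cyclic rule, as in the particle systems of Bramson and Griffeath (1989). One edit causes it to convert an all-0 document into an all-1 document. Another edit leads to all-2, and a third leads back to all-0. The effective penalty can barely decrease anywhere along this cycle, so it can barely increase either. The proof is in Appendix B.3.

### 3.3 Exact repair in the mixture model

With independent units, the remaining reward $\varepsilon$ can be removed for all human styles simultaneously. Let $p=\min_aL(a)$ and
$$\Delta_n=3\sqrt{\frac2n\ln\Big(1+\frac{8n^5}{c_{\min}p^2}\Big)}.$$

**Theorem 3.** *In the mixture model, suppose that $p>0$. For every detector $P$, there is a gaming-proof detector $P^*\le T+n^{-2}$ such that, for every style $H$, the schedule $t_H^*$ is nondecreasing and*
$$t_H^*(\alpha)\ge\min_{\alpha'\ge\alpha}t_H(\alpha')-\Delta_n\qquad\text{for all }\alpha\in[0,1].$$

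**Proof sketch of Theorem 3.** We apply Theorem 1 with a very small $\varepsilon$. The marginal tax is then bounded below by a tiny linear term and a tiny quadratic term in $M_\alpha-L$. We cancel both using unbiased statistics of the document. The proof is in Appendix B.4.

**Implications for institutions.** If the LLM does not amplify edits, an institution need not abandon its preferred detector. The repair in Theorem 1 only lowers penalties, so it creates no new false positives.

## 4 One Detector for All Users

Repairing Example 1 removes the subsidy but creates essentially no deterrence. We next ask how much deterrence is possible. One might expect a trade-off across users, since each style differs from the LLM in its own way.

### 4.1 Impact on LLM usage and quality

Let $w_n(L)=\mathbb E_{x\sim L^n}W(L,\hat x)$ be the LLM's own sampling error. Since $W$ is at most total variation distance, $w_n(L)\le\frac12\sqrt{|\mathcal A|/n}$. Let $r_n=w_n(L)+2\Delta_n$.

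**Theorem 4.** *In the mixture model, suppose that $p>0$.*

1. *For every detector, every style $H$, and all $\alpha\le\alpha'$,*
$$t_H(\alpha')-t_H(\alpha)\le(\alpha'-\alpha)\,W(L,H).$$
2. *There is a gaming-proof detector $P^U$, depending only on $L$, $c$, and $n$, whose schedule $t^U_H$ is nondecreasing for every $H$ and satisfies*
$$t^U_H(\alpha')-t^U_H(\alpha)\ge(\alpha'-\alpha)\,W(L,H)-r_n\qquad\text{for all }\alpha\le\alpha'.$$

In Example 1, this replaces a subsidy at rate $0.225$ with a tax that approaches the rate $W(L,H)=0.475$.

**Corollary 2.** *In the setting of Theorem 4, the following hold for every type $(H,q,\gamma)$.*

1. *Usage never increases: $\alpha(P^U)\le\alpha(\emptyset)$.*
2. *If $q$ is $\kappa$-strongly concave, then $\alpha(P^U)\le\alpha(P)+\sqrt{2r_n/\kappa}$ for every detector $P$, including detectors tailored to this user.*
3. *If $\gamma\ge W(L,H)$, then quality under $P^U$ is at least the no-detector quality. If $q$ is also $\kappa$-strongly concave, then no gaming-proof detector yields quality higher by more than $r_n+\gamma\sqrt{2r_n/\kappa}$.*

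The condition $\gamma\ge W(L,H)$ says that writing is at least as costly as editing the LLM's style into one's own. Some condition is needed: if $\gamma=0$ and $q$ is strictly concave, then any change in usage lowers $q$.

**Proof sketch of Theorem 4.** The upper bound holds because users can edit the additional LLM units into their own style. To match it, we start from the detector $1-W(L,\hat x)$, which penalizes closeness to the LLM. Each user's mixture $M_\alpha$ approaches $L$ along a shortest path, so this one function rises at the maximal rate for everyone. Theorem 3 then removes any backfire due to sampling noise. The proof is in Appendix C.1.

### 4.2 The sampling error is necessary

Call costs *separable* if $c(a,a')=c^-(a)+c^+(a')$ for $a\ne a'$, where $c^-,c^+\ge0$ are the costs of removing and inserting a unit.

**Theorem 5.** *In the mixture model, for every $L$, every detector, and every integer $m\ge n$, some style $H$ satisfies*
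$$t_H(1)-t_H(0)\le W(L,H)-\Big(w_m(L)-\frac nm\,w_n(L)\Big).$$
*If costs are separable and $m=32n$, the term in parentheses is at least $w_n(L)/32$.*

For separable costs and every full-support LLM, the best possible error in Theorem 4 therefore lies between $w_n(L)/32$ and $w_n(L)+2\Delta_n$.

### 4.3 Dependent text and several LLMs

For dependent text, one detector still nearly maximizes the *total* tax for each member of a finite family of styles. If $\theta<1$, repeated rewriting converges to a distribution $\pi$ on documents (Lemma 2). The total tax on a draft distribution $\nu$ is $\mathbb E_\pi T-\mathbb E_\nu T$.

**Proposition 2.** *In the rewriting model, suppose that $\theta<1$, and fix $\varepsilon\in(0,1]$ and arbitrary draft distributions $\nu_1,\dots,\nu_N$. There is a gaming-proof, $\varepsilon$-backfire-free detector whose total tax on each $\nu_j$ is within*
$$\frac{\sqrt{2\ln N}+\sqrt{2\ln(1+n/\varepsilon)}}{\sqrt{(1-\theta)n}}$$
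*of the largest total tax that any detector can impose on $\nu_j$.*

Next, return to the mixture model, and suppose that each user has one of the LLMs $L^1,\dots,L^N$. Let $\mathcal L$ be their convex hull, and set
$$W(\mathcal L,H)=\min_{L\in\mathcal L}W(L,H),\qquad \bar w=\max_{L\in\mathcal L}w_n(L).$$
A detector is *$\eta$-monotone* if $t_H(\alpha')\ge t_H(\alpha)-\eta$ for every style $H$, each of the $N$ LLMs, and all $\alpha\le\alpha'$.

**Proposition 3.** *For every style and each of the $N$ LLMs, every $\eta$-monotone detector satisfies*
$$t_H(1)-t_H(0)\le W(\mathcal L,H)+(N-1)\eta.$$
*The detector $1-W(\mathcal L,\hat x)$ is gaming-proof and $\bar w$-monotone, and satisfies $t_H(1)-t_H(0)\ge W(\mathcal L,H)-\bar w$.*

**Implications for institutions.** Longer documents do not raise the maximal tax rate, which remains the cost of editing one style into another. A larger variety of LLMs can only lower the tax that is achievable without backfire.

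Maximal deterrence also has a price. With one LLM, $t_H(1)$ does not depend on $H$. Any detector that nearly attains $W(L,H)$ for all styles must therefore charge honest writers approximately a constant minus $W(L,H)$, so those who resemble the LLM pay more. An institution that rejects this burden can instead choose a detector with acceptable false positives and apply Theorem 1.

## 5 Discussion

We studied whether LLM detection can be made to work as an intervention. In our model, every detector can be repaired when the LLM does not amplify differences between documents, and this threshold is sharp. With independent units and a full-support LLM, one detector gives exactly monotone incentives and nearly the maximal tax for every user.

**Model discussion and limitations.** Our costs are additive and satisfy the triangle inequality. They produce the backfire identified by JHK, but they do not include every cost function in that paper. The institution must know the LLM and the editing costs. If true costs exceed the assumed ones, our constructed detectors remain gaming-proof with the same schedules, but they may no longer be optimal.

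We also assume that users submit once and that the LLM rewrites random positions. Selectively regenerating particular units counts as costly post-processing. We make no claim that the repair is computationally efficient, and we have not measured $\theta$ for deployed models. Both are natural directions for future work.

## A Key objects and auxiliary lemmas

We write $\mu f$ for $\mathbb E_\mu f$. Since $d\le1$, the values of a Lipschitz function lie in an interval of length 1. We use the following standard facts.

- **Duality** (Villani, 2009). On a finite set, if a cost vanishes on the diagonal and satisfies the triangle inequality, then its transport cost from $\mu$ to $\nu$ is the maximum of $\mu\varphi-\nu\varphi$ over Lipschitz $\varphi$. Hence $W(\mu,\nu)=\Phi(\mu-\nu)$ for a convex, positively homogeneous function $\Phi$.
- **Hoeffding's lemma** (Boucheron et al., 2013). If $Y$ lies in an interval of length $\ell$, then $\mathbb Ee^{-\lambda(Y-\mathbb EY)}\le e^{\lambda^2\ell^2/8}$. If instead $Y$ is a function of $n$ independent variables, each of which can change it by at most $1/n$, the bound is $e^{\lambda^2/(8n)}$.
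- **Efron–Stein inequality** (Boucheron et al., 2013). For a function $h$ of independent variables, $\operatorname{Var}h\le\sum_i\mathbb E[h(h-E_ih)]$, where $E_i$ averages over coordinate $i$.
- **Khinchin inequality** (Szarek, 1976). For independent uniform signs $\sigma_j$, we have $\mathbb E|\sum_j\sigma_jy_j|\ge(\frac12\sum_jy_j^2)^{1/2}$.

**Lemma 1.** *Every effective penalty $T$ is Lipschitz and satisfies $0\le T\le P$. Every Lipschitz detector is gaming-proof.*

*Proof.* Taking $z=x$ gives $T\le P$. The triangle inequality gives $P(z)+d(x,z)\le P(z)+d(y,z)+d(x,y)$. Minimizing over $z$ yields $T(x)\le T(y)+d(x,y)$. If $P$ is Lipschitz, then $P(z)+d(x,z)\ge P(x)$ for all $z$, so $T=P$. ∎

Define
$$\rho=1-\frac{1-\theta}{n},\qquad v_j=\frac1{n^2}\sum_{i=0}^{j-1}\rho^{2i}.$$
If $\theta=1$, then $v_j=j/n^2$. If $\theta<1$, then $v_j\le v:=1/((1-\theta)n)$.

**Lemma 2.** *Suppose that the LLM has amplification at most $\theta\le 1$. Let $f$ be Lipschitz, and let $\lambda>0$.*

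1. *$K^jf$ is $\rho^j$-Lipschitz.*
2. *The functions $e_j=\exp(-\lambda K^jf+\lambda^2v_j/2)$ satisfy $Ke_j\le e_{j+1}$.*
3. *If $\theta<1$, the chain converges from every draft to a unique stationary distribution $\pi$, and $\pi e^{-\lambda f}\le e^{-\lambda\pi f+\lambda^2v/2}$.*

*Proof.* Couple calls from $x$ and $z$ by choosing the same position and coupling the proposals optimally. The expected distance afterward is
$$\frac1n\sum_i\Big(d(x,z)-\frac{c(x_i,z_i)}n+\frac{W(L_i(x),L_i(z))}n\Big)\le\rho\,d(x,z).$$
Part 1 follows by induction.

One call changes $K^jf$ by at most $\rho^j/n$ in absolute value. Hoeffding's lemma therefore gives
$$Ke^{-\lambda K^jf}\le\exp\big(-\lambda K^{j+1}f+\lambda^2\rho^{2j}/(2n^2)\big),$$
which is part 2.

For part 3, let $\pi$ be any stationary distribution. Part 1 gives $|K^jf-\pi f|\le\rho^j\to0$. Every function on $\mathcal A^n$ is a multiple of a Lipschitz function, so the chain converges to $\pi$. Finally, let $j\to\infty$ in $K^je_0\le e_j$. ∎

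**Lemma 3.** *If $f$ is Lipschitz and $\mu,\nu$ are distributions on $\mathcal A$, then $\mu^nf-\nu^nf\le W(\mu,\nu)$.*

*Proof.* Couple each coordinate optimally and independently. Then $\mathbb E\,d(x,z)=W(\mu,\nu)$. ∎

## B Proofs for Section 3

### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $\Lambda=\ln(1+n/\varepsilon)$. Set $\lambda=\sqrt{2\Lambda/v}$ if $\theta<1$, and $\lambda=\varepsilon n$ if $\theta=1$. Let $\zeta=e^{-\lambda\varepsilon/n}$, and define $e_j$ as in Lemma 2 with $f=T$. Set
$$Z=\sum_{j\ge0}\zeta^je_j,\qquad S=-\frac1\lambda\ln Z,\qquad \tilde P=\max(S,\min T).$$
The estimates at the end of the proof show that the sum converges.

**No user is worse off.** Since $Z\ge e_0=e^{-\lambda T}$, we have $S\le T$. Thus $0\le\min T\le\tilde P\le T$.

**Gaming-proofness.** Each $K^jT$ is Lipschitz, so $e_j(z)\le e^{\lambda d(x,z)}e_j(x)$. Summing over $j$ shows that $S$ is Lipschitz. Hence $\tilde P$ is Lipschitz, and it is its own effective penalty by Lemma 1.

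**Backfire.** Lemma 2 gives $KZ\le\sum_j\zeta^je_{j+1}\le Z/\zeta$. By Jensen's inequality,
$$KS\ge-\frac1\lambda\ln KZ\ge S-\frac\varepsilon n.$$
Therefore $K\tilde P\ge\max(KS,\min T)\ge\tilde P-\varepsilon/n$.

**Deterrence.** Iterating Lemma 2 gives $K^ke_j\le e_{j+k}$. By Jensen's inequality again,
$$\tilde t_x(k)\ge-\frac1\lambda\ln\sum_j\zeta^je_{j+k}(x)\ge\underline t_x(k)-R_k,\qquad\text{where } R_k:=\frac1\lambda\ln\sum_j\zeta^je^{\lambda^2v_{j+k}/2}.$$
We bound $R_k$ using $(1-e^{-u})^{-1}\le1+1/u$ for $u>0$.

If $\theta<1$, then
$$R_k\le\frac{\lambda v}2+\frac1\lambda\ln\Big(1+\frac n{\lambda\varepsilon}\Big).$$
When $\lambda\ge1$, this is at most $\lambda v/2+\Lambda/\lambda=\sqrt{2v\Lambda}=\delta_k$. When $\lambda<1$, we have $\delta_k=2\Lambda/\lambda>1$, and the claim follows directly from $\tilde P\ge\min T\ge\max T-1$.

If $\theta=1$, the sum in $R_k$ equals
$$e^{\varepsilon^2k/2}\sum_je^{-\varepsilon^2j/2}\le e^{\varepsilon^2k/2}(1+2/\varepsilon^2),$$
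so $R_k\le\delta_k$. ∎

*Proof of Corollary 1.* Optimality of $k$ gives
$$b(k)-b(k_0)\ge\tilde t_x(k)-\tilde t_x(k_0)\ge-\varepsilon(k-k_0)/n.$$
For the second part, Theorem 1 provides $k'\ge k$ with $t_x(k')\le\tilde t_x(k)+\delta$. Then, for every $j$,
$$b(k')-t_x(k')\ge b(k)-\tilde t_x(k)-\delta\ge b(j)-\tilde t_x(j)-\delta\ge b(j)-t_x(j)-\delta.\qquad∎$$

### B.2 Proof of Proposition 1

Here $\pi$ is uniform and $\underline t_x(k)\to1/2$. Let $\tilde T\le P$ be the effective penalty of the given detector, so that $\tilde t_x(k)\to\pi\tilde T$.

Let $u=\frac14\sqrt{\ln(1/\varepsilon)/n}$ and $s=\lceil n(1/2-u)\rceil/n$. The assumptions give $1/(2n)\le u\le1/4$, so $|s-1/2|\le u$. The standard lower bound on binomial probabilities gives
$$\pi(P\le s)\ge\frac{e^{-n\,\mathrm{KL}(s\|1/2)}}{n+1}\ge\frac{e^{-4nu^2}}{n+1}=\frac{\varepsilon^{1/4}}{n+1}.$$

The function $h=\max(\tilde T-s,0)$ vanishes on $\{P\le s\}$ and satisfies $Kh\ge h-\varepsilon/n$. By the Efron–Stein inequality,
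$$\pi(P\le s)\,(\pi h)^2\le\operatorname{Var}_\pi h\le n\,\pi[h(h-Kh)]\le\varepsilon\,\pi h.$$
Thus $\pi h\le(n+1)\varepsilon^{3/4}\le1/n$. It follows that $\pi\tilde T\le s+1/n\le1/2-u+2/n$. ∎

### B.3 Proof of Theorem 2

**The LLM.** To propose a unit at position $i$, the LLM draws a uniform position $j$ and a coin with success probability $\eta$. If the coin succeeds and $x_j=x_i+1\pmod3$, it proposes $x_j$. Otherwise it proposes $x_i$.

Using the same $j$ and the same coin for $x$ and $z$ gives
$$W(L_i(x),L_i(z))\le\mathbf 1[x_i\ne z_i]+\eta\,d(x,z).$$
The amplification is therefore at most $1+\eta\le\theta$.

Suppose that a document has $m$ copies of $a+1$ and $n-m$ copies of $a$. A call raises $m$ by one with probability $\eta m(n-m)/n^2$, and otherwise leaves the document unchanged. From any $m\ge1$, the expected number of calls needed to reach $m=n$ is at most
$$\sum_{m=1}^{n-1}\frac{n^2}{\eta m(n-m)}\le\frac{2n(1+\ln n)}\eta.\tag{1}$$

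**Part 1.** The detector $P$ is Lipschitz. From a balanced draft, the number of ones never decreases, and each call converts each remaining zero with probability at least $\eta/(2n)$. Hence
$$t_x(k)-t_x(0)\ge\tfrac12\big(1-e^{-\eta k/(2n)}\big),$$
which exceeds $0.3$ for $k\ge2n/\eta$.

**Part 2.** Let $\tilde T$ be the effective penalty of an $\varepsilon$-backfire-free detector, and let $B=2\varepsilon(1+\ln n)/\eta$. Along the chain $X_k$, the process $\tilde T(X_k)+\varepsilon k/n$ is a submartingale with bounded increments. For any stopping time $\tau$ whose mean obeys the bound in (1), optional stopping gives
$$\tilde T(X_0)\le\mathbb E\,\tilde T(X_\tau)+B.\tag{2}$$

Let $y^a$ be the document consisting only of the unit $a$. Edit one of its units to $a+1$, and run the chain until it reaches $y^{a+1}$. Lemma 1 and (2) give
$$\tilde T(y^a)\le\tilde T(y^{a+1})+1/n+B.$$
Applying this with $a=1$ and $a=2$ yields $\tilde T(y^1)\le\tilde T(y^0)+2/n+2B$.

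For $a=0$, stop instead when the document first becomes balanced. This shows that some balanced $x$ satisfies $\tilde T(y^0)\le\tilde T(x)+1/n+B$.

Finally, (2) shows that every document $z$ reachable from $x$ satisfies $\tilde T(z)\le\tilde T(y^1)+B$. Combining the three bounds gives $\tilde t_x(k)\le\tilde T(x)+3/n+4B$ for all $k$. ∎

### B.4 Proof of Theorem 3

Apply the construction of Theorem 1 with $L_i(x)=L$, $\theta=0$, and $\varepsilon=c_{\min}p^2/(8n^4)$. Call the resulting detector $F$. Let $\delta=\sqrt{2\Lambda/n}=\Delta_n/3$. Then $\lambda=n\delta\ge1$, and $1/n\le1/\sqrt{2n}\le\delta/2$.

**Step 1: $F$ preserves the ironed schedule.** Let $\mu=M_\alpha$. Each $K^jT$ is Lipschitz, so the bounded-differences form of Hoeffding's lemma gives
$$\mu^ne_j\le\exp\big(-\lambda\mu^nK^jT+\lambda^2v_j/2+\lambda^2/(8n)\big).$$
By Jensen's inequality and the bound $R_0\le\delta$,
$$\mu^nF\ge-\frac1\lambda\ln\mu^nZ\ge\inf_j\mu^nK^jT-\frac98\delta.$$

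We now compare $j$ calls with a mixture. Let $h(m)$ be the mean of $T$ when $m$ uniformly chosen positions are drawn from $L$ and the rest from $\mu$. Then $|h(m+1)-h(m)|\le1/n$. If $U$ is the number of distinct positions chosen in $j$ calls, then $\mu^nK^jT=\mathbb E\,h(U)$.

The events that different positions are chosen are pairwise negatively correlated, because $(1-2/n)^j\le(1-1/n)^{2j}$. Hence $\operatorname{Var}U\le n/4$. Let $U'$ be an independent binomial variable with $n$ trials and the same mean as $U$. Then $\mathbb E|U-U'|\le\sqrt{n/2}$. Moreover, $\mathbb E\,h(U')=t_H(\alpha')$ for $\alpha'=\alpha+(1-\alpha)\mathbb EU/n$. Therefore
$$M_\alpha^nF\ge\min_{\alpha'\ge\alpha}t_H(\alpha')-\frac98\delta-\frac1{\sqrt{2n}}\ge\min_{\alpha'\ge\alpha}t_H(\alpha')-2\delta.\tag{3}$$

**Step 2: Bounding the marginal tax.** For a function $f$ on documents, let $Df(\mu)$ be the derivative of $\mu\mapsto\mu^nf$ in the direction $L-\mu$. Then
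$$(1-\alpha)\frac{d}{d\alpha}M_\alpha^nf=Df(M_\alpha).\tag{4}$$
The product rule gives $DF(\mu)=\mu^ng$, where $g=n(KF-F)\ge-\varepsilon$. Since $L^n$ is stationary, $L^ng=0$, and hence $L^n|g|\le2\varepsilon$.

Define
$$\psi(a)=\sum_{i=1}^n\mathbb E_{L^n}[g\mid x_i=a].$$
Then $L\psi=0$ and $|\psi|\le2\varepsilon n/p$. For any distribution $\mu$, let $r(a)=\mu(a)/L(a)-1$ and $s=\max_a|r(a)|$. We have
$$\mu^ng=\mathbb E_{L^n}\Big[g\prod_i(1+r(x_i))\Big],\qquad \mu\psi=\mathbb E_{L^n}\Big[g\sum_ir(x_i)\Big].$$
We claim that
$$DF(\mu)-\mu\psi\ge-3\varepsilon n^2s^2.\tag{5}$$
If $ns\le1$, then
$$\Big|\prod_i(1+r(x_i))-1-\sum_ir(x_i)\Big|\le e^{ns}-1-ns\le n^2s^2,$$
so the left side of (5) is at least $-2\varepsilon n^2s^2$. If $ns>1$, it is at least $-\varepsilon-2\varepsilon ns\ge-3\varepsilon n^2s^2$. This proves (5).

**Step 3: The correction.** Define
$$V(x)=\frac1{n(n-1)}\sum_{i\ne j}\frac{\mathbf 1[x_i=x_j]}{L(x_i)}-1,\qquad G(x)=\frac1n\sum_i\psi(x_i)-\frac{2\varepsilon n^2}pV(x).$$
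Then $\mu^nV=\sum_aL(a)r(a)^2\ge ps^2$. This is a quadratic form in $\mu-L$, so $DV(\mu)=-2\mu^nV$. The first term of $G$ has directional derivative $(L-\mu)\psi=-\mu\psi$. By (5),
$$D(F+G)(\mu)\ge-3\varepsilon n^2s^2+4\varepsilon n^2s^2\ge0.\tag{6}$$

Since $|V|\le1/p$, we have $|G|\le4\varepsilon n^2/p^2=c_{\min}/(2n^2)$. Distinct documents have distance at least $c_{\min}/n$, so $G$ is $(1/n)$-Lipschitz. Set
$$P^*=\min F+\Big(1-\frac1n\Big)\Big(F-\min F+G+\frac{c_{\min}}{2n^2}\Big).$$
This function is nonnegative and $(1-n^{-2})$-Lipschitz, so it is a gaming-proof detector. Its schedules are nondecreasing by (4) and (6).

Finally, $F-1/n\le P^*\le F+n^{-2}$. Together with $F\le T$ and (3), this gives both remaining bounds. ∎

## C Proofs for Section 4

### C.1 Proofs of Theorem 4 and Corollary 2

*Proof of Theorem 4.* We have $W(M_{\alpha'},M_\alpha)=\Phi((\alpha'-\alpha)(L-H))=(\alpha'-\alpha)W(L,H)$. Part 1 follows from Lemmas 1 and 3.

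For part 2, let $P(x)=1-W(L,\hat x)$. This detector is Lipschitz, because
$$W(L,\hat z)-W(L,\hat x)\le W(\hat x,\hat z)\le d(x,z).$$
It has $t_H(1)=1-w_n(L)$. By convexity of $W$, it also has $t_H(0)\le1-W(L,H)$.

Let $P^U$ be its repair from Theorem 3. Then $P^U$ is gaming-proof, its schedules are nondecreasing, and
$$t^U_H(1)-t^U_H(0)\ge W(L,H)-w_n(L)-\Delta_n-n^{-2}\ge W(L,H)-r_n.$$
Subtracting the bounds from part 1 on $[0,\alpha]$ and $[\alpha',1]$ gives the claim. ∎

*Proof of Corollary 2.* Write $b(\alpha)=q(\alpha)-\gamma(1-\alpha)$, $W=W(L,H)$, $\alpha^U=\alpha(P^U)$, and $\alpha_0=\alpha(\emptyset)$.

**Part 1.** For $\alpha>\alpha_0$, monotonicity gives $b(\alpha)-t_H^U(\alpha)\le b(\alpha_0)-t_H^U(\alpha_0)$. The smallest maximizer is therefore at most $\alpha_0$.

**Part 2.** Let $\alpha^\dagger$ be the smallest maximizer of $J(\alpha)=b(\alpha)-\alpha W$. For any detector $P$ and any $\alpha<\alpha^\dagger$, Theorem 4 gives
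$$b(\alpha^\dagger)-b(\alpha)>(\alpha^\dagger-\alpha)W\ge t_H(\alpha^\dagger)-t_H(\alpha).$$
Hence $\alpha(P)\ge\alpha^\dagger$ for every $P$, including $P^U$. Optimality of $\alpha^U$ then gives
$$b(\alpha^U)-b(\alpha^\dagger)\ge t^U_H(\alpha^U)-t^U_H(\alpha^\dagger)\ge(\alpha^U-\alpha^\dagger)W-r_n.$$
Thus $J(\alpha^U)\ge\max J-r_n$. Strong concavity yields $\frac\kappa2(\alpha^U-\alpha^\dagger)^2\le r_n$, which proves the claim.

**Part 3.** Under a gaming-proof detector, final quality is $q(\alpha)$. Since $\alpha^U\le\alpha_0$, optimality of $\alpha^U$ and Theorem 4 give
$$q(\alpha^U)-q(\alpha_0)\ge(\gamma-W)(\alpha_0-\alpha^U)\ge0.$$
For any detector $P$, the inequality $J(\alpha^U)\ge J(\alpha(P))-r_n$ gives
$$q(\alpha^U)\ge q(\alpha(P))-r_n-(\gamma-W)(\alpha^U-\alpha(P)).$$
Part 2 bounds the last term. ∎

### C.2 Proof of Theorem 5

Let $Y_1,Y_2,\dots$ be independent draws from $L$, and let $\mathbf 1_a$ be the point mass at $a$. Define $A_0=0$ and
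$$A_k=k\,w_k(L)=\mathbb E\,\Phi\Big(\sum_{j\le k}(L-\mathbf 1_{Y_j})\Big).$$
By Jensen's inequality, $A_k$ is nondecreasing in $k$.

**A random style.** Let $H$ be the empirical distribution of $Y_1,\dots,Y_m$, so that $\mathbb E\,W(L,H)=w_m(L)$. Generate a document $X\sim H^n$ by setting $X_i=Y_{I_i}$, where the $I_i$ are independent uniform indices in $\{1,\dots,m\}$.

Let $J_i=\{I_1,\dots,I_{i-1}\}$. Given the earlier indices and units, $X_i$ has distribution
$$\mu_i=L+\frac1m\sum_{j\in J_i}(\mathbf 1_{Y_j}-L).$$
Since $J_i$ is independent of the $Y_j$, we have $\mathbb E\,W(L,\mu_i)=\mathbb E A_{|J_i|}/m\le A_n/m$.

**A coupling.** Using fresh randomness at each step, draw $X_i'$ so that, given the past, $(X_i',X_i)$ is an optimal coupling of $L$ and $\mu_i$. The earlier $X'_j$ reveal nothing further about $Y$, so the conditional law of $X_i$ is still $\mu_i$. Each $X_i'$ has conditional law $L$, so $X'\sim L^n$. By Lemma 1,
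$$\mathbb E[t_H(1)-t_H(0)]=\mathbb E[T(X')-T(X)]\le\mathbb E\,d(X',X)\le\frac{A_n}m.$$
Thus $W(L,H)-(t_H(1)-t_H(0))$ has mean at least $(A_m-A_n)/m$. Some realization of $H$ satisfies the claimed bound.

**Separable costs.** In this case,
$$W(\mu,\nu)=\sum_a\big[c^-(a)(\mu(a)-\nu(a))_++c^+(a)(\nu(a)-\mu(a))_+\big].$$
Hence $A_k=\sum_a\frac12(c^-(a)+c^+(a))\,\mathbb E|N_k(a)-kL(a)|$, where $N_k(a)$ counts occurrences of $a$ in $k$ draws.

Fix $a$. Split $32n$ draws into 32 blocks of size $n$, with centered counts $Z_1,\dots,Z_{32}$. Symmetrization, the Khinchin inequality, and the Cauchy–Schwarz inequality give
$$\mathbb E\Big|\sum_jZ_j\Big|\ge\frac12\,\mathbb E\Big|\sum_j\sigma_jZ_j\Big|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_jZ_j^2\Big)^{1/2}\ge2\,\mathbb E|Z_1|.$$
Thus $A_{32n}\ge2A_n$, and $(A_{32n}-A_n)/(32n)\ge w_n(L)/32$. ∎

### C.3 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $W_j$ be the maximum of $\pi\varphi-\nu_j\varphi$ over Lipschitz functions $\varphi$ on documents. By Lemma 1, no detector imposes a total tax above $W_j$ on $\nu_j$.

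Let $\varphi_j$ attain this maximum, normalized so that $\pi\varphi_j=0$. The detector $P=1+\min_j\varphi_j$ is nonnegative and Lipschitz, and $\nu_jP\le1-W_j$. For every $\lambda>0$, Jensen's inequality and Lemma 2 give
$$\pi P\ge1-\frac1\lambda\ln\sum_j\pi e^{-\lambda\varphi_j}\ge1-\frac{\ln N}\lambda-\frac{\lambda v}2.$$
Optimizing over $\lambda$ gives $\pi P\ge1-\sqrt{2v\ln N}$.

Let $\tilde P$ be the repair from Theorem 1. Then $\nu_j\tilde P\le\nu_jP$. Letting $k\to\infty$ in that theorem gives $\pi\tilde P\ge\pi P-\sqrt{2v\ln(1+n/\varepsilon)}$. Combining these bounds proves the claim. ∎

*Proof of Proposition 3.* Write $u(\mu)=\mu^nT$.

**Upper bound.** Relabel so that the user's LLM is $L^1$. Let $L=\sum_i\omega_iL^i$ attain $W(\mathcal L,H)$. Set $\mu_1=L^1$ and
$$\mu_i=(1-s_i)\mu_{i-1}+s_iL^i,\qquad s_i=\frac{\omega_i}{\omega_1+\dots+\omega_i},$$
with $s_i=0$ if the denominator vanishes. Then $\mu_N=L$.

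Applying $\eta$-monotonicity to the style $\mu_{i-1}$ and the LLM $L^i$ gives $u(\mu_i)\ge u(\mu_{i-1})-\eta$. Together with Lemma 3, this yields
$$u(L^1)\le u(L)+(N-1)\eta\le u(H)+W(\mathcal L,H)+(N-1)\eta.$$

**Lower bound.** The detector $1-W(\mathcal L,\hat x)$ is a maximum of Lipschitz functions, so it is gaming-proof. The function $W(\mathcal L,\cdot)$ is convex, so $u(\mu)\le1-W(\mathcal L,\mu)$. If $L$ attains $W(\mathcal L,\mu)$, then Lemma 3 gives
$$u(\mu)\ge u(L)-W(L,\mu)\ge1-\bar w-W(\mathcal L,\mu).$$
The map $\alpha\mapsto W(\mathcal L,M_\alpha)$ is convex, nonnegative, and zero at $\alpha=1$, so it is nonincreasing. The two bounds on $u$ now give both $\bar w$-monotonicity and the claimed total tax. ∎
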